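\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stable GP time stepping at near-linear cost]{Stable Time Stepping at Near-Linear Cost for Nonlinear Evolution PDEs via Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
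Gaussian process (GP) collocation can advance a nonlinear PDE in time on scattered points. In experiments it is stable, needs few Gauss--Newton iterations, and runs in near-linear time. We prove all three properties for smooth periodic solutions of any evolution equation whose linearization obeys Sobolev energy estimates. The class includes the compressible Euler and Navier--Stokes equations, fully nonlinear parabolic equations, and dispersive equations such as KdV. No artificial viscosity, oversampling, or quadrature is used. At any fixed Courant number, a time step on $M$ quasi-uniform points in dimension $d$ costs $O(M\log^{2d}M)$ operations, and any order of accuracy can be attained.

For hyperbolic systems the prior must contain a symmetrizer. We show that for one-dimensional strictly hyperbolic systems every other constant output covariance is exponentially unstable in some moving frame. The cost bound rests on a screening theorem for kernel matrices that contain no Dirac measurements. A variant with a weighted nugget converges on bounded domains with energy-stable boundary conditions, including solid walls for the Euler equations.
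\end{abstract}
\maketitle

\section{Introduction}

Gaussian processes offer a nearly automatic way to solve partial differential equations. One places a prior on the solution, imposes the equation at scattered points, and computes the most probable function \cite{RPK,CHOS}. The hope is that one procedure is both convergent and fast for general nonlinear problems. This paper proves such a guarantee for evolution equations.

\subsection{The context}
Chen, Owhadi and Sch\"afer \cite{COS} showed that kernel matrices with derivative measurements have nearly sparse inverse Cholesky factors, provided Dirac measurements are present at all points and are ordered first. They used this to build a solver for nonlinear PDEs. For Burgers' equation they discretized time by the Crank--Nicolson rule and took two Gauss--Newton iterations per step. Each iteration solves
\begin{equation}\label{eq:intro}
\min_v\ \|v\|\qquad\text{subject to}\qquad (Bv)(x_j)=y(x_j),\quad 1\le j\le M,
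\end{equation}
where $\|\cdot\|$ is the reproducing kernel Hilbert space (RKHS) norm and $B$ is the linearized time-step operator.

Their near-linear complexity claim for the solver is conditional. Convergence of Gauss--Newton is assumed. The \emph{reduced kernel matrix} of \eqref{eq:intro} has no interior Dirac measurements, so their decay theorem does not apply to it. Time marching raises a third question. With step size $\tau$, problem \eqref{eq:intro} is solved about $1/\tau$ times, and any fixed amplification factor above one ruins the computation.

\subsection{Contributions and organization}
We answer these three questions for systems
\begin{equation}\label{eq:pde}
\partial_tu+F(t,x,J^mu)=\nu\Delta u,\qquad u(0)=u_0,
\end{equation}
on $\T^d=\R^d/\mathbb Z^d$. Here $u$ takes values in $\R^p$, $J^mu=(D^\alpha u)_{|\alpha|\le m}$ with $m\ge1$, and $0\le\nu\le1$. The only structural hypothesis is an energy estimate for the linearization at a smooth solution.

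Sections \ref{sec:gp} and \ref{sec:alg} describe the method. Section \ref{sec:theory} contains the following results.
\begin{itemize}
\item The scheme converges in the RKHS norm with two Gauss--Newton iterations per step (Theorem \ref{thm:conv}).
\item Its reduced kernel matrices have exponentially decaying inverse Cholesky factors (Theorem \ref{thm:decay}).
\item Suppose the RKHS is $H^s$, the points have spacing $h$, $\tau\asymp h^m$, and $\nu\tau=O(h^2)$. After extrapolation in time the error is $O(h^{s-m/2})$, at a cost of $O(\log^{2d}M)$ per point and step (Theorem \ref{thm:cost}).
\item For symmetric hyperbolic systems, a frozen-coefficient version is stable on all point sets, with no Courant condition and uniformly in $\nu$ (Theorem \ref{thm:uncond}).
\item The symmetrizer in our prior is necessary. Independent priors on the components can be unstable at every Courant number (Theorem \ref{thm:nec}).
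\end{itemize}
Section \ref{sec:bdry} treats bounded domains, and Section \ref{sec:concl} states what remains open. The proofs are in the appendices.

\subsection{Related work}
\subsubsection{GP solvers for PDEs}
Convergence results for nonlinear GP collocation \cite{CHOS,BCHOS,BEH} concern exact minimizers of one global problem. They do not bound the cost of finding these minimizers. Time-marching GP solvers are developed and tested in \cite{RPK,COS,WH}. We know of no earlier proof covering discretization, nonlinear iteration and linear algebra together for such a solver.

\subsubsection{Stability of kernel methods in time}
Radial basis function discretizations of transport can have growing modes \cite{PD}. Common remedies are hyperviscosity \cite{FL} and oversampling \cite{TNL}. Kernel collocation for the linear periodic Stokes problem is analyzed in \cite{KW}.

The closest precedent for our stability argument is the Hermite method of Goodrich, Hagstrom and Lorenz \cite{GHL}, where interpolation on a Cartesian grid is an orthogonal projection in a Sobolev seminorm. We use the same mechanism with a projection that depends on the equation and on scattered points. Passing from linear stability to nonlinear convergence through an expansion of the solution is due to Strang \cite{Strang}.

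\subsubsection{Screening and fast solvers}
Exponential decay of minimum-norm interpolants underlies local Lagrange bases \cite{FHNWW}, gamblets \cite{OS}, and sparse Cholesky factorization \cite{SKO,COS}. Hierarchical approximation of inverse interpolation matrices is proved in \cite{AFM}, and compression of elliptic collocation matrices is studied in \cite{ABKM}.

A Poincar\'e inequality on the null space of the measurements is one of the decay conditions in \cite{OS}. In \cite{COS} it is supplied by the Dirac measurements. We obtain it from the energy estimate of the PDE, and deduce decay by the conjugation method of Combes and Thomas \cite{CT}.

\section{Solving evolution PDEs via GPs}\label{sec:gp}

\subsection{The GP framework}
Fix $\kappa>0$ and write $\|v\|_r=\|(\kappa^2-\Delta)^{r/2}v\|_{L^2}$, with inner product $(\cdot,\cdot)_r$. Put $\bar m=\max(m,2)$ and fix an integer $s>\bar m+d/2$. Let $K$ be the periodic Mat\'ern kernel, that is, the Green function of $(\kappa^2-\Delta)^s$. Its RKHS norm is $\|\cdot\|_s$.

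The collocation points $X=\{x_1,\dots,x_M\}$ have fill distance and separation
\[
h=\max_{x\in\T^d}\dist(x,X),\qquad q=\min\{1,\ \min_{i\ne j}\dist(x_i,x_j)\}.
\]
Let $t_n=n\tau$ and $\cF_n(u)=F(t_n,\cdot,J^mu)$. Given $u^n$, we linearize the Crank--Nicolson equation at a guess $\bar v$ for $u^{n+1}$. This gives $Bv=y$, where
\begin{equation}\label{eq:By}
\begin{aligned}
B&=I+\tfrac\tau2\big(\cF_{n+1}'(\bar v)-\nu\Delta\big),\\
y&=u^n-\tfrac\tau2\big(\cF_n(u^n)-\nu\Delta u^n+\cF_{n+1}(\bar v)-\cF_{n+1}'(\bar v)\bar v\big).
\end{aligned}
\end{equation}
For Burgers' equation, $Bv=v+\frac\tau2(\bar vv_x+\bar v_xv-\nu v_{xx})$.

Given an invertible matrix field $R_n$, we use the centered prior with covariance $K_n(x,x')=K(x,x')R_n(x)^{-1}R_n(x')^{-T}$. One Gauss--Newton iteration solves
\begin{equation}\label{eq:step}
\min_{v\in H^s}\ \|R_nv\|_s\qquad\text{subject to}\qquad Bv=y\ \text{ on }X,
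\end{equation}
and replaces $\bar v$ by the minimizer. We set $u^0=u_0$, start each step from $\bar v=u^n$, and let $u^{n+1}$ be the result of $L$ iterations. With $R_n=I$ and $L=2$, this is the periodic form of the scheme in \cite{COS}.

\subsection{The finite dimensional problem}
Let $\bphi$ collect the $pM$ reduced measurements, namely the components of $v\mapsto(Bv)(x_j)$. The solution of \eqref{eq:step} is
\begin{equation}\label{eq:rep}
v=K_n(\cdot,\bphi)\,\Theta^{-1}y|_X,\qquad\Theta=K_n(\bphi,\bphi).
\end{equation}
Only the values of $J^{\bar m}v$ on $X$ are needed to continue.

\subsection{The prior for systems}
Let $R(u)$ be a smooth invertible matrix function. For hyperbolic systems, $R^TR$ will be a symmetrizer, such as the Hessian of a convex entropy. We take
\begin{equation}\label{eq:Rn}
R_n=R(Q_Hu^n),\qquad H=\tau^{1/s}.
\end{equation}
Here $Q_H$ is the local polynomial smoother of Lemma \ref{lem:Q}. It reads only values on $X$ and costs $O(M)$. The smoothing keeps the roughness of $u^n$ out of the prior and is never applied to the solution itself. If $R$ is constant, then $R_n=R$.

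\section{The sparse algorithm}\label{sec:alg}

Formula \eqref{eq:rep} predicts $J^{\bar m}v(x_j)$ from all the reduced measurements. We keep only nearby ones, as in a column of a Vecchia factor. Neighboring predictions share one dense factorization, following the supernodes of \cite{SKO}.

\begin{algo}\label{alg}
Fix $\rho\ge1$ and divide $\T^d$ into equal cubes of side comparable to $\min(\rho h,1)$. At time step $n$, form $R_n$, set $\bar v=u^n$, and repeat the following $L$ times.
\begin{enumerate}
\item Evaluate the coefficients of $B$ and the data $y$ on $X$.
\item For each cube $D$, solve \eqref{eq:step} using only the points within distance $\rho h$ of $D$. Evaluate $J^{\bar m}$ of the minimizer on $X\cap D$.
\item Take these values as the new $J^{\bar m}\bar v|_X$.
\end{enumerate}
The final values are $J^{\bar m}u^{n+1}|_X$.
\end{algo}

If $h/q$ is bounded, there are $O(1+M/\rho^d)$ cubes, each with a system of size $O(\min(\rho^d,M))$. A step therefore takes $O(M\rho^{2d})$ operations and $O(M+\rho^{2d})$ storage. As in \cite{COS}, arithmetic is exact and evaluating a kernel derivative counts as one operation.

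\section{Theoretical study}\label{sec:theory}

\subsection{Set-up for rigorous results}
Let $u^\star$ be a smooth solution of \eqref{eq:pde} on $[0,T]\times\T^d$. The functions $F$ and $R$ need only be defined and smooth near the values taken along $u^\star$. Write
\[
R_\star(t)=R(u^\star(t)),\qquad
A(t)=\sum_{|\alpha|\le m}\frac{\partial F}{\partial(D^\alpha u)}(t,x,J^mu^\star)\,D^\alpha-\nu\Delta .
\]

\begin{assumption}\label{ass:energy}
For each integer $r\ge0$ there is $\omega_r\ge0$ such that
\[
(R_\star(t)A(t)v,\,R_\star(t)v)_r\ge-\omega_r\|R_\star(t)v\|_r^2
\]
for all smooth $v$ and all $t\in[0,T]$.
\end{assumption}

\begin{remark}
The usual energy method verifies the assumption in the following cases.
\begin{itemize}
\item \emph{Symmetrizable hyperbolic systems}, such as compressible Euler and shallow water away from vacuum. Here $F=\sum_jA_j(u)\partial_ju$ with $R^TRA_j$ symmetric. Then $R_\star AR_\star^{-1}=\sum_j\tilde A_j\partial_j-\nu\Delta+\nu P_1+P_0$, with $\tilde A_j$ symmetric and $P_i$ of order $i$. The viscous term absorbs $\nu P_1$, so the estimate is uniform in $\nu$.
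\item \emph{Strongly parabolic equations} of any order, with $R=I$, by G{\aa}rding's inequality. Examples are Cahn--Hilliard and the Monge--Amp\`ere flow $u_t=\log\det(I+D^2u)$.
\item \emph{Compressible Navier--Stokes} with heat conduction, in density, velocity and temperature, with $R=I$. Dissipation absorbs all first-order terms except the scalar transport of density.
\item \emph{Hamilton--Jacobi, KdV and semilinear Schr\"odinger equations}, with $R=I$. The linearization of $F$ is skew-adjoint in $H^r$ up to a bounded operator.
\end{itemize}
\end{remark}

We fix a number $\Gamma>0$, which may be large, and integers $k\ge1$ and $L$ with $2^L>2k$. Constants may depend on these, on $d,p,m,s,\kappa,T,F,R$, on the $\omega_r$, and on bounds for the derivatives of $u^\star$. They do not depend on $X$ or $\tau$, nor otherwise on $\nu$. Set
\begin{equation}\label{eq:eps}
\eps(h)=h^s+\tau h^{s-m}+\nu\tau h^{s-2}.
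\end{equation}

\subsection{Theory}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption \ref{ass:energy} hold. There are $C,\tau_0>0$ and smooth functions $\psi_1,\dots,\psi_{k-1}$, independent of $X$ and $\tau$, with the following property. If
\begin{equation}\label{eq:cond}
\tau\le\tau_0,\qquad\tau\le\Gamma q^m,\qquad\eps(h)\le\tau^2,
\end{equation}
then the scheme of Section \ref{sec:gp} is well defined for $t_n\le T$, and
\begin{equation}\label{eq:err}
\|u^n-u_\tau(t_n)\|_s\le C\big(\tau^{2k}+\tau^{-1/2}\eps(h)\big),\qquad
u_\tau=u^\star+\sum_{j=1}^{k-1}\tau^{2j}\psi_j .
\end{equation}
This remains true if each minimizer $v$ of \eqref{eq:step} is replaced by any $v+\zeta$ with $\|\zeta\|_s\le\tau^{2k+1}\|v\|_s$.
\end{theorem}

For $k=1$ and $L=2$, \eqref{eq:err} bounds the error against $u^\star$ itself. The proof is in Appendix \ref{app:conv}. The exact Crank--Nicolson step increases errors in the prior norm by at most a factor $1+O(\tau)$. The GP step is an orthogonal projection of it in the same norm, so it cannot amplify them further. Linearization loses $m$ derivatives, but these can be recovered because the constraint is imposed only on $X$.

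We next consider the matrix $\Theta$. Order $X$ by the maximin rule, so that each new point is as far as possible from the earlier ones. List the $p$ measurements at each point consecutively. Let $x_{P(j)}$ be the point of measurement $j$, and let $l_j$ be its distance to the earlier points, with $l_j=1$ at the first point.

\begin{theorem}[Screening without Dirac measurements]\label{thm:decay}
In the setting of Theorem \ref{thm:conv}, suppose also that $h\le\Gamma q$ and $\nu\tau\le\Gamma q^2$. For every reduced kernel matrix of the scheme, the upper triangular factor in $\Theta^{-1}=UU^T$ satisfies
\[
|U_{ij}|\le Cq^{d-3s}\exp\Big(-\frac{\dist(x_{P(i)},x_{P(j)})}{Cl_j}\Big),\qquad i\le j.
\]
\end{theorem}

\begin{theorem}[Complexity]\label{thm:cost}
Under the hypotheses of Theorem \ref{thm:decay}, there is $C_0$ such that Algorithm \ref{alg} with $\rho=C_0\log M$ returns $J^{\bar m}u^n|_X$ for functions $u^n$ satisfying \eqref{eq:err}. Each step takes $O(M\log^{2d}M)$ operations and $O(M)$ storage.

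In particular, let $s>2m$, $2km\ge s$ and $\tau\asymp h^m$, with $h$ small. A fixed linear combination of the runs with steps $\tau,\tau/2,\dots,\tau/k$ approximates $J^{\bar m}u^\star(t_n)$ at every point of $X$ with error $O(h^{s-m/2})$. The total cost is $O(N\log^{2d}N)$, where $N=MT/\tau$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:screen}.

\subsection{The roles of the points and of the prior}
For symmetric systems, stability needs no condition on the points. Let $A_1,\dots,A_d$ be smooth symmetric matrix functions on $\R^p$, and put $\cA(w)=\sum_jA_j(w)\partial_j-\nu\Delta$. Consider $u_t+\cA(u)u=0$. Let $u^{n+1}$ minimize $\|v\|_s$ subject to
\begin{equation}\label{eq:frozen}
v-u^n+\tfrac\tau2\cA(u^n)(v+u^n)=0\quad\text{on }X_n .
\end{equation}
The $X_n$ are arbitrary finite sets and may change at every step.

\begin{theorem}[Unconditional stability]\label{thm:uncond}
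Let $s\ge4$, $s>2+d/2$, and $u^0=u_0\in H^s$. There are $T,\tau_0,C>0$, depending only on the $A_j$, the kernel and $\|u_0\|_s$, such that
\[
\|u^n\|_s\le2\|u_0\|_s\qquad\text{for }t_n\le T,\quad\tau\le\tau_0,\quad0\le\nu\le1 .
\]
If every $X_n$ has fill distance at most $h$, the exact solution $u$ satisfies
\[
\|u^n-u(t_n)\|_0\le C\big(\tau+\tau^{-1/2}\eps(h)\big),
\]
with $m=1$ in \eqref{eq:eps}.
\end{theorem}

The choice of prior, on the other hand, is constrained.

\begin{theorem}[Necessity of a symmetrizer]\label{thm:nec}
Let $A_0$ be a real matrix with distinct real eigenvalues, and let $R$ be a constant invertible matrix. Apply \eqref{eq:step} to $u_t+(A_0+cI)u_x=0$ on $M$ equispaced points of $\T$, with $\tau=\lambda/M$.
\begin{enumerate}
\item If $R^TRA_0$ is symmetric, then $\|Ru^{n+1}\|_s\le\|Ru^n\|_s$ for all $c\in\R$, $\lambda>0$ and $M$.
\item Otherwise there is an open interval of speeds $c$ with the following property. For every $\lambda>0$ there is $g>1$ such that, for all large $M$, the map $u^n\mapsto u^{n+1}$ has an eigenvalue of modulus at least $g$.
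\end{enumerate}
\end{theorem}

For example, linearized shallow water with depth $4$ and unit gravity has $A_0=\left(\begin{smallmatrix}0&4\\1&0\end{smallmatrix}\right)$. With independent identical priors on height and velocity, the proof gives instability for background speeds $2<c<17/4$. Theorems \ref{thm:uncond} and \ref{thm:nec} are proved in Appendix \ref{app:stab}.

\section{Bounded domains}\label{sec:bdry}

Near a boundary, a time step may greatly amplify the $H^s$ norm, so the prior no longer serves as an energy. We can instead place the energy in the noise covariance.

Let $\Omega\subset\R^d$ be a bounded smooth domain, and absorb the viscosity into $F$. Suppose that $u^\star$ is smooth on $[0,T]\times\overline\Omega$ and satisfies finitely many linear boundary conditions $\cG_iu=g_i$. Each $\cG_i$ has smooth coefficients and order $m_i<m$.

\begin{assumption}\label{ass:bdry}
There is $\omega$ such that, for all smooth $v$ and all $t\in[0,T]$,
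\[
(R_\star Av,R_\star v)_{L^2(\Omega)}\ge-\omega\|v\|_{L^2(\Omega)}^2-\omega\sum_i\|\cG_iv\|_{L^2(\partial\Omega)}\|J^{m-1-m_i}v\|_{L^2(\partial\Omega)}.
\]
\end{assumption}

Integration by parts gives this for viscous Burgers with Dirichlet data. It also holds for compressible Euler at a solid wall, where the boundary term is the product of the pressure and normal velocity perturbations.

Let $K$ now be any kernel whose RKHS norm, still written $\|\cdot\|_s$, is equivalent to that of $H^s(\Omega)$. The ordinary Mat\'ern kernel qualifies. Let $X\subset\Omega$ and $X_\partial\subset\partial\Omega$ have fill distance at most $h$ in $\Omega$ and $\partial\Omega$ respectively. Choose weights $w_j>0$ with
\begin{equation}\label{eq:quad}
\Big|\sum_jw_jf(x_j)-\int_\Omega f\Big|\le Ch^{s-m}\|f\|_{W^{s-m,1}(\Omega)} .
\end{equation}
Appendix \ref{app:bdry} constructs such weights for small $h$.

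We use the implicit midpoint rule with one Gauss--Newton iteration. Start from $z^0=u_0|_X$ and $v^{-1}=u_0$. Let $\ell_n$ be the affine linearization of $v\mapsto F(t_{n+1/2},\cdot,J^mv)$ at $v^{n-1}$, and put $|z|_n^2=\sum_jw_j|R(v^{n-1}(x_j))z_j|^2$. Let $v^n$ minimize
\begin{equation}\label{eq:nugget}
\big|v+\tfrac\tau2\ell_n(v)-z^n\big|_n^2+\tau^5\|v\|_s^2
\qquad\text{subject to}\quad\cG_iv=g_i(t_{n+1/2})\ \text{on }X_\partial,
\end{equation}
and set $z^{n+1}=(v^n-\frac\tau2\ell_n(v^n))|_X$. This is GP regression with exact boundary data and noise covariance $\tau^5(w_jR^TR)^{-1}$ at $x_j$.

\begin{theorem}\label{thm:bdry}
Let Assumption \ref{ass:bdry} hold and let $s>4m+2d$. If $\tau$ is small enough and $h^{s-m}\le\tau^2$, then
\[
\Big(\sum_jw_j|z^n_j-u^\star(t_n,x_j)|^2\Big)^{1/2}\le C\tau^2\qquad\text{for }t_n\le T .
\]
Suppose also that $\|v\|_s^2=\sum_{|\alpha|\le s}c_\alpha\int_\Omega|D^\alpha v|^2$ with $c_\alpha>0$, that $X\cup X_\partial$ is $h/\Gamma$-separated, and that $\tau^5\le\Gamma h^{2s}$. Then local solves as in Algorithm \ref{alg} attain the same bound in $O(M\log^{2d}M)$ operations per step.
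\end{theorem}

The convergence statement has no Courant condition. The two conditions relating $\tau$ and $h$ are compatible when $s>5m$.

\section{Conclusions}\label{sec:concl}

GP time stepping is stable when the prior norm is an energy for the linearized equation. The energy estimate also gives screening for the reduced kernel matrices, and hence a convergent nonlinear solver of near-linear complexity.

The results have three main limits. They do not cover inviscid solutions after shocks form. The cost bounds do not extend to stationary problems or to very large time steps. On bounded domains we need a nugget, and the cost bound there assumes access to a Green function on $\Omega$, as does the theory in \cite{COS}.

\begin{thebibliography}{99}
\bibitem{AFM} N. Angleitner, M. Faustmann and J. M. Melenk. $\mathcal H$-inverses for RBF interpolation. arXiv:2109.05763.
\bibitem{ABKM} S. Avesani, M. Babay, A. Kunoth and M. Multerer. Compressed multiscale kernel collocation and physics-informed kernel learning for elliptic BVPs. arXiv:2611.02832.
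\bibitem{BEH} M. Bacchetta, T. Ehring and B. Haasdonk. On symmetric kernel collocation for nonlinear PDEs. arXiv:2607.06276.
\bibitem{BCHOS} P. Batlle, Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. arXiv:2305.04962.
\bibitem{CHOS} Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. \emph{J. Comput. Phys.} 447, 2021.
\bibitem{COS} Y. Chen, H. Owhadi and F. Sch\"afer. Sparse Cholesky factorization for solving nonlinear PDEs via Gaussian processes. arXiv:2304.01294.
\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{FL} B. Fornberg and E. Lehto. Stabilization of RBF-generated finite difference methods for convective PDEs. \emph{J. Comput. Phys.} 230, 2011.
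\bibitem{FHNWW} E. Fuselier, T. Hangelbroek, F. J. Narcowich, J. D. Ward and G. B. Wright. Localized bases for kernel spaces on the unit sphere. \emph{SIAM J. Numer. Anal.} 51, 2013.
\bibitem{GHL} J. Goodrich, T. Hagstrom and J. Lorenz. Hermite methods for hyperbolic initial-boundary value problems. \emph{Math. Comp.} 75, 2006.
\bibitem{KW} C. Keim and H. Wendland. A high-order, analytically divergence-free approximation method for the time-dependent Stokes problem. \emph{SIAM J. Numer. Anal.} 54, 2016.
\bibitem{Majda} A. Majda. \emph{Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables}. Springer, 1984.
\bibitem{NWW05} F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74, 2005.
\bibitem{NWW06} F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.} 24, 2006.
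\bibitem{OS} H. Owhadi and C. Scovel. \emph{Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization}. Cambridge University Press, 2019.
\bibitem{PD} R. B. Platte and T. A. Driscoll. Eigenvalue stability of radial basis function discretizations for time-dependent problems. \emph{Comput. Math. Appl.} 51, 2006.
\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis. Numerical Gaussian processes for time-dependent and nonlinear partial differential equations. \emph{SIAM J. Sci. Comput.} 40, 2018.
\bibitem{SKO} F. Sch\"afer, M. Katzfuss and H. Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.} 43, 2021.
\bibitem{Strang} G. Strang. Accurate partial difference methods II. Non-linear problems. \emph{Numer. Math.} 6, 1964.
\bibitem{TNL} I. Tominec, M. Nazarov and E. Larsson. Stability estimates for radial basis function methods applied to time-dependent hyperbolic PDEs. arXiv:2110.14548.
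\bibitem{WH} T. Weiland and P. Hennig. Scalable Bayesian inference for nonlinear conservation laws. arXiv:2605.31127.
\end{thebibliography}

\appendix

\section{Auxiliary estimates}\label{app:aux}

We use without comment that $H^r$ is an algebra for $r>d/2$ and that composition with smooth functions acts smoothly on it. We also use $q\le2h$ and, for bounded $l>0$,
\begin{equation}\label{eq:interp}
\|f\|_i\le C\big(l^{-i}\|f\|_0+l^{s-i}\|f\|_s\big),\qquad0\le i\le s .
\end{equation}
The first two lemmas are versions of standard scattered data estimates \cite{NWW05,NWW06}.

\begin{lemma}\label{lem:Q}
There is $H_0>0$ such that for $h\le H\le H_0$ there is a linear map $Q_H$, depending only on $f|_X$, with
\[
\|f-Q_Hf\|_i\le CH^{r-i}\|f\|_r\quad(0\le i\le r),\qquad
\|Q_Hf\|_i\le CH^{r-i}\|f\|_r\quad(r\le i\le2s),
\]
for integers $i$ and $d/2<r\le2s$.
\end{lemma}

\begin{proof}
Take a smooth partition of unity $\chi_a$ on a grid with spacing comparable to $C'H$. In each patch place a tensor grid of $(2s)^d$ nodes, and move each node to a nearest point of $X$. For large $C'$, interpolation $I_a$ at these points by polynomials of coordinate degree below $2s$ is uniformly bounded in the maximum norm. Set $Q_Hf=\sum_a\chi_aI_af$.

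On an enlarged patch $D$, let $\pi$ be an averaged Taylor polynomial of $f$ of degree below $r$. On the original patch $Q_H\pi=\pi$, and the Bramble--Hilbert lemma gives
\[
|D^\alpha Q_H(f-\pi)|\le CH^{-|\alpha|}\sup_D|f-\pi|\le CH^{r-|\alpha|-d/2}|f|_{H^r(D)} .
\]
We also have $|f-\pi|_{H^i(D)}\le CH^{r-i}|f|_{H^r(D)}$ for $i\le r$, and $D^\alpha\pi=0$ for $|\alpha|\ge r$. Squaring and summing over the patches proves both bounds.
\end{proof}

\begin{lemma}\label{lem:lift}
There is a linear map $\mathcal E:H^{s-m}\to H^s$ of norm at most $Cq^{-m}$ such that $\mathcal Ef=f$ on $X$.
\end{lemma}

\begin{proof}
Let $\Pi$ truncate the Fourier series at frequency $1/q$, and put $g=f-\Pi f$ and $r=s-m$. Let $\chi_j$ be a scaled bump supported in the ball of radius $q/3$ about $x_j$ and equal to one near $x_j$. Set $\mathcal Ef=\Pi f+\sum_jg(x_j)\chi_j$.

The first term has norm at most $Cq^{-m}\|f\|_r$. Sobolev embedding on the disjoint balls gives
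\[
q^d\sum_j|g(x_j)|^2\le C\big(\|g\|_0^2+q^{2r}\|g\|_r^2\big)\le Cq^{2r}\|f\|_r^2 .
\]
Since $\|\chi_j\|_s^2\le Cq^{d-2s}$, the second term obeys the same bound.
\end{proof}

\begin{lemma}\label{lem:res}
Let $\cA:H^s\to H^{s-\bar m}$ be bounded and linear. Suppose that every trigonometric polynomial $v$ satisfies $\cA v\in H^s$ and $(\cA v,v)_r\ge-\omega\|v\|_r^2$ for $r=0,s$. Let $0\le\tau\omega\le1$. Then for $f\in H^s$ the equation $w+\frac\tau2\cA w=f$ has a unique solution in $H^s$, and
\[
\|w\|_s\le2\|f\|_s,\qquad\|2w-f\|_s^2\le(1+8\tau\omega)\|f\|_s^2 .
\]
\end{lemma}

\begin{proof}
Fourier truncation is orthogonal in $H^s$. The Fourier--Galerkin solutions therefore exist and satisfy $(1-\tau\omega/2)\|w\|_s^2\le(f,w)_s$. A weak limit solves the equation and satisfies the same inequality. This gives the first bound, and
\[
\|2w-f\|_s^2=\|f\|_s^2+4\big(\|w\|_s^2-(f,w)_s\big)\le\|f\|_s^2+2\tau\omega\|w\|_s^2
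\]
gives the second. The hypothesis for $r=0$ extends to $H^s$ by density and implies uniqueness.
\end{proof}

The next lemma takes the place of the Dirac measurements.

\begin{lemma}\label{lem:poinc}
Let Assumption \ref{ass:energy} hold. Let $\|\bar v-u^\star(t_{n+1})\|_s\le C_1\tau$ and $\tau\le\Gamma q^m$, with $\tau$ small depending on $C_1$. If $Y\subset X$ has fill distance $l$ and $z\in H^s$ satisfies $Bz=0$ on $Y$, then
\[
\|z\|_0\le C\eps(l)\|z\|_s .
\]
\end{lemma}

\begin{proof}
This is trivial if $l>H_0$. Otherwise build $Q_l$ from $Y$, so that $Bz=(I-Q_l)Bz$. The three terms of $Bz$ in \eqref{eq:By} lie in $H^s$, $H^{s-m}$ and $H^{s-2}$. Applying Lemma \ref{lem:Q} to each gives
\begin{equation}\label{eq:Bz}
\|Bz\|_0\le C\eps(l)\|z\|_s .
\end{equation}
Put $B_\star=I+\frac\tau2A(t_{n+1})$. Assumption \ref{ass:energy} with $r=0$ gives $\|z\|_0\le C\|B_\star z\|_0$. By \eqref{eq:interp},
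\[
\|(B-B_\star)z\|_0\le C\tau^2\|z\|_m\le C\tau^2l^{-m}\|z\|_0+C\eps(l)\|z\|_s .
\]
Since $l\ge q/2$, we have $\tau^2l^{-m}\le2^m\Gamma\tau$. The first term on the right can thus be absorbed.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\emph{Step 1: the reference solution.}
Write $u_\tau^n=u_\tau(t_n)$ and define $\varrho^n$ by
\[
\tau\varrho^n=u_\tau^{n+1}-u_\tau^n+\tfrac\tau2\big(\cF_{n+1}(u_\tau^{n+1})+\cF_n(u_\tau^n)-\nu\Delta(u_\tau^{n+1}+u_\tau^n)\big).
\]
The Taylor expansion of $\varrho^n$ about $t_{n+1/2}$ contains only even powers of $\tau$, and its constant term vanishes. The coefficient of $\tau^{2j}$ is $\partial_t\psi_j+A\psi_j-f_j$, where $f_j$ is smooth and is determined by $u^\star,\psi_1,\dots,\psi_{j-1}$.

We choose $\psi_j$ successively to make these coefficients zero, with $\psi_j(0)=0$. Smooth solutions exist because Assumption \ref{ass:energy} bounds the Fourier--Galerkin approximations of $R_\star\psi_j$ in every $H^r$. Thus $\|\varrho^n\|_s\le C\tau^{2k}$.

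Put $e^n=u^n-u_\tau^n$, $\eps=\eps(h)$ and $[v]_n=\|R_\star(t_n)v\|_s$. We have $e^0=0$, and we argue by induction under the hypothesis $\|e^n\|_s\le\tau$.

\emph{Step 2: the prior.}
Since $h^s\le\tau^2$, we have $H=\tau^{1/s}\ge h$. Lemma \ref{lem:Q} gives
\begin{align*}
\|Q_Hu^n-u_\tau^n\|_s&\le C\|e^n\|_s+CH^s\|u_\tau^n\|_{2s}\le C\tau,\\
\|Q_Hu^n\|_{2s}&\le CH^{-s}\|e^n\|_s+C\|u_\tau^n\|_{2s}\le C .
\end{align*}
Hence $\|R_n\|_{2s}\le C$ and $\|R_n-R_\star(t_n)\|_s\le C\tau$. The three norms $\|R_n\cdot\|_s$, $[\cdot]_n$ and $[\cdot]_{n+1}$ therefore agree up to factors $1+C\tau$.

\emph{Step 3: a feasible function.}
Consider one iteration for which $b=\|\bar v-u_\tau^{n+1}\|_s\le C_1\tau$. Write $A=A(t_{n+1})$, $B_\star=I+\frac\tau2A$ and $\cF'_\star=\cF_{n+1}'(u^\star(t_{n+1}))$. For $w\in H^s$,
\begin{equation}\label{eq:resid}
B(u_\tau^{n+1}+w)-y=w-e^n+\tfrac\tau2A(w+e^n)+\tau\varrho^n+\tfrac\tau2(G_1w+G_2+G_3),
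\end{equation}
where
\begin{align*}
G_1&=\cF_{n+1}'(\bar v)-\cF'_\star,\\
G_2&=\cF_{n+1}(\bar v)+\cF_{n+1}'(\bar v)(u_\tau^{n+1}-\bar v)-\cF_{n+1}(u_\tau^{n+1}),\\
G_3&=\cF_n(u^n)-\cF_n(u_\tau^n)-\cF'_\star e^n .
\end{align*}
Taylor's theorem in $H^{s-m}$ yields
\[
\|G_1w\|_{s-m}\le C\tau\|w\|_s,\qquad\|G_2\|_{s-m}\le Cb^2,\qquad\|G_3\|_{s-m}\le C\tau\|e^n\|_s .
\]

Apply Lemma \ref{lem:res} to $R_\star AR_\star^{-1}$ at time $t_{n+1}$. In the norm $[\cdot]_{n+1}$, it bounds $B_\star^{-1}$ by $2$ and $2B_\star^{-1}-I$ by $1+C\tau$. Consider the equation
\[
w=(2B_\star^{-1}-I)e^n-\tau B_\star^{-1}\big(\varrho^n+\tfrac12\mathcal E(G_1w+G_2+G_3)\big).
\]
By Lemma \ref{lem:lift} and \eqref{eq:cond}, $\tau\|\mathcal E\|\le C$. The right side is thus a contraction in $w$ with factor $C\tau$. Its fixed point satisfies
\begin{equation}\label{eq:w}
[w]_{n+1}\le(1+C\tau)[e^n]_n+C\tau^{2k+1}+Cb^2 .
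\end{equation}
Apply $B_\star$ to the equation and recall that $\mathcal E$ preserves values on $X$. It follows that \eqref{eq:resid} vanishes on $X$. So $u_\tau^{n+1}+w$ is feasible for \eqref{eq:step}.

\emph{Step 4: the projection.}
Let $Z=\{z\in H^s:Bz=0\text{ on }X\}$. Let $\mathcal P$ be the orthogonal projection onto $Z^\perp$ for the norm $\|R_n\cdot\|_s$. The minimizer is $v=\mathcal P(u_\tau^{n+1}+w)$, so
\[
v-u_\tau^{n+1}=\mathcal Pw-z,\qquad z=(I-\mathcal P)u_\tau^{n+1}\in Z .
\]
The two terms are orthogonal. By Step 2 and Lemma \ref{lem:poinc},
\[
\|R_nz\|_s^2=(R_nu_\tau^{n+1},R_nz)_s\le\|R_nu_\tau^{n+1}\|_{2s}\|R_nz\|_0\le C\eps\|R_nz\|_s .
\]
Together with \eqref{eq:w}, this proves
\begin{equation}\label{eq:one}
[v-u_\tau^{n+1}]_{n+1}^2\le\big((1+C\tau)[e^n]_n+C\tau^{2k+1}+Cb^2\big)^2+C\eps^2 .
\end{equation}
In particular $\|v\|_s\le C$. For $x,y,\delta\ge0$ one has $(\sqrt{x^2+y^2}+\delta)^2\le(x+2\delta)^2+2y^2$. Hence \eqref{eq:one} also holds for $v+\zeta$, with a larger $C$.

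\emph{Step 5: the iteration.}
Let $b_i$ be the value of $b$ after $i$ iterations, and put $\beta=\|e^n\|_s+\tau^{2k+1}+\eps\le3\tau$. We have $b_0\le C\tau$, and \eqref{eq:one} gives $b_{i+1}\le C(\beta+b_i^2)$. Since $L$ is fixed, induction on $i$ shows
\[
b_i\le C(\beta+\tau^{2^i})\le C\tau,\qquad i\le L .
\]
Steps 3 and 4 therefore apply at every iteration. As $2^L\ge2k+1$, we have $b_{L-1}^2\le C\tau([e^n]_n+\tau^{2k}+\eps)$. Inserting this in \eqref{eq:one} and using $(x+\tau y)^2\le(1+\tau)(x^2+\tau y^2)$ gives
\[
[e^{n+1}]_{n+1}^2\le(1+C\tau)[e^n]_n^2+C\tau^{4k+1}+C\eps^2 .
\]
Gronwall's inequality yields \eqref{eq:err} at time $t_{n+1}$. Its right side is at most $C\tau^{3/2}\le\tau$ for small $\tau$, which closes the induction. \qed

\section{Screening and complexity}\label{app:screen}

\subsection{A general decay estimate}
Call a continuous linear functional on $H^s$ \emph{located at $y$} if it vanishes on all functions that vanish near $y$.

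\begin{proposition}\label{prop:screen}
Let $Y\subset\T^d$ be $l$-separated, with $l\le1$. Consider a family of functionals, each located at a point of $Y$, with common null space $Z$. Suppose that for some $\gamma\ge1$,
\[
\|z\|_0\le\gamma l^s\|z\|_s\qquad\text{for all }z\in Z .
\]
Let $w\in H^s$ be orthogonal to $Z$, and let $w$ be annihilated by all functionals of the family located at distance less than $r$ from $x$. Then, for $|\alpha|<s-d/2$,
\[
|D^\alpha w(x)|\le Cl^{-s}e^{-cr/(\gamma l)}\|w\|_s,
\]
where $C,c>0$ depend only on $d,p,s,\kappa$.
\end{proposition}

\begin{proof}
For $r\le2l$ this is Sobolev embedding. Otherwise we build a weight that is constant near each point of $Y$. Let $\varphi_0$ be the mollification, at radius $l/4$, of the $1$-Lipschitz function
\[
\min\{r-2l,\ (r-l-\dist(\cdot,x))_+\}.
\]
Take scaled bumps $\chi_y$ of radius $l/4$, equal to one near $y\in Y$. For $0<\theta\le1$ set
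\[
\varphi=\frac\theta l\Big(\varphi_0+\sum_{y\in Y}\chi_y\,(\varphi_0(y)-\varphi_0)\Big).
\]
Then $\varphi$ is constant near each point of $Y$, equals $\theta(r/l-2)$ near $x$, and vanishes at distance $r-l/2$ or more from $x$. Also $|D^\beta\varphi|\le C\theta l^{-|\beta|}$ for $1\le|\beta|\le s$.

Since $s$ is an integer, $(f,g)_s=\sum_{|\alpha|\le s}c_\alpha\int D^\alpha f\cdot D^\alpha g$ with $c_\alpha>0$. Define
\[
a(f,g)=(e^{-\varphi}f,e^\varphi g)_s=\sum_\alpha c_\alpha\int\big(e^\varphi D^\alpha(e^{-\varphi}f)\big)\cdot\big(e^{-\varphi}D^\alpha(e^\varphi g)\big).
\]
Leibniz's rule and \eqref{eq:interp} give
\[
\|e^{\pm\varphi}D^\alpha(e^{\mp\varphi}f)-D^\alpha f\|_0\le C\theta\big(l^{-s}\|f\|_0+\|f\|_s\big).
\]
For $f\in Z$ the right side is at most $C\theta\gamma\|f\|_s$. Choose $\theta=c/\gamma$ with $c$ small. Then, for $z\in Z$,
\[
a(z,z)\ge\tfrac12\|z\|_s^2,\qquad|a(w,z)|\le Cl^{-s}\|w\|_s\|z\|_s .
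\]

Now take $z=(e^\varphi-1)w$. Near a point of $Y$ at distance less than $r$ from $x$, both $z$ and $e^\varphi z$ are constant multiples of $w$. Near the other points of $Y$ they vanish. So both lie in $Z$, and
\[
a(z+w,z)=(w,e^\varphi z)_s=0 .
\]
It follows that $\|z\|_s\le Cl^{-s}\|w\|_s$, and the same bound holds for $e^\varphi w=z+w$. Sobolev embedding at $x$ completes the proof.
\end{proof}

The substitution $w\mapsto R_nw$ preserves the location of functionals, and $R_n^{\pm1}$ are uniformly bounded multipliers on $L^2$ and $H^s$. The proposition therefore also holds for orthogonality in the norm $\|R_n\cdot\|_s$.

\subsection{Proof of Theorem \ref{thm:decay}}
By Appendix \ref{app:conv}, Lemma \ref{lem:poinc} applies at every iteration. If $v$ is constant near each $x_j$, then $(Bv)(x_j)=(I+O(\tau))v(x_j)$. Disjoint bumps therefore match any data vector $a$ with norm at most $Cq^{d/2-s}|a|$. Thus $\Theta$ is invertible and $\|U\|\le Cq^{d/2-s}$. This settles the case $x_{P(i)}=x_{P(j)}$.

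Otherwise let $\psi$ be the function of least norm with $\phi_a(\psi)=\delta_{ia}$ for $a<j$. Its norm is at most $Cq^{d/2-s}$. The numbers $-U_{aj}/U_{jj}$, $a<j$, are the regression coefficients of measurement $j$ on the earlier ones. Hence $|U_{ij}/U_{jj}|=|\phi_j(\psi)|$, as observed in \cite{COS}.

The points up to and including $x_{P(j)}$ are $l_j$-separated. The strictly earlier points have fill distance at most $l_j+h\le(1+\Gamma)l_j$. Since $\tau\le\Gamma l_j^m$ and $\nu\tau\le\Gamma l_j^2$, Lemma \ref{lem:poinc} gives the hypothesis of Proposition \ref{prop:screen} for $\{\phi_a\}_{a<j}$, with $l=\min(l_j,1)$ and $\gamma\le C$. Apply it to $\psi$ at $x=x_{P(j)}$, with $r=\dist(x_{P(i)},x_{P(j)})$. This gives
\[
|U_{ij}|\le Cq^{d/2-s}\cdot q^{-s}e^{-r/(Cl_j)}\cdot q^{d/2-s},
\]
which is the claim. \qed

\subsection{Proof of Theorem \ref{thm:cost}}
We argue by induction over the solves. Suppose that all earlier ones met the tolerance of Theorem \ref{thm:conv}. Then the bounds of Appendix \ref{app:conv} hold for the current problem.

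Let $v$ be its minimizer and $v_D$ the local minimizer for a cube $D$. Both are orthogonal to the null space of all the measurements. Moreover $v_D$ is an orthogonal projection of $v$, so $\|v-v_D\|_s\le C\|v\|_s$. The measurements of $v-v_D$ vanish within distance $\rho h$ of $D$. Lemma \ref{lem:poinc} and Proposition \ref{prop:screen}, with $l=q$, give
\[
|J^{\bar m}(v-v_D)(x)|\le Cq^{-s}e^{-c\rho}\|v\|_s,\qquad x\in D .
\]

Multiply the Taylor polynomials of these errors at the points of $X$ by disjoint bumps. This shows that the computed values are $J^{\bar m}(v+\zeta)|_X$ for some $\zeta$ with
\[
\|\zeta\|_s\le Cq^{-2s}e^{-c\rho}\|v\|_s .
\]
Since $q\asymp h\asymp M^{-1/d}$ and $\tau\ge h^{s/2}$, the tolerance is met when $\rho=C_0\log M$ with $C_0$ large. Later solves depend only on the computed values, so the induction continues. The operations were counted in Section \ref{sec:alg}.

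For the last statement, $\eps(h)\le Ch^s=o(\tau^2)$, so \eqref{eq:cond} holds for all $k$ runs. Choose $a_1,\dots,a_k$ with $\sum_ia_i=1$ and $\sum_ia_ii^{-2j}=0$ for $1\le j<k$. This combination cancels every $\psi_j$ in \eqref{eq:err}. The remaining $H^s$ error is $O(h^{2km}+h^{s-m/2})=O(h^{s-m/2})$, and it controls $J^{\bar m}$ pointwise. \qed

\section{Proofs of Theorems \ref{thm:uncond} and \ref{thm:nec}}\label{app:stab}

\subsection{Proof of Theorem \ref{thm:uncond}}
We use the classical energy estimate for symmetric systems \cite[Chapter 2]{Majda}. If $\|w\|_s\le2\|u_0\|_s$, then $(\cA(w)v,v)_r\ge-\omega\|v\|_r^2$ for $r=0,s$ and smooth $v$. The viscous term has a favorable sign, so $\omega$ is independent of $\nu$. The same theory gives an exact solution bounded in $H^s$ on an interval $[0,T]$, uniformly in $\nu$. Shrink $T$ so that $e^{8\omega T}\le4$, and let $\tau\omega\le1$.

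Suppose $\|u^n\|_s\le2\|u_0\|_s$. By Lemma \ref{lem:res}, there is $\tilde u$ solving \eqref{eq:frozen} on the whole torus, with $\|\tilde u\|_s^2\le(1+8\tau\omega)\|u^n\|_s^2$. It is feasible for every $X_n$. Put $z^n=u^{n+1}-\tilde u$. Minimality gives
\[
\|u^{n+1}\|_s^2+\|z^n\|_s^2=\|\tilde u\|_s^2\le(1+8\tau\omega)\|u^n\|_s^2 .
\]
Induction proves the stability bound, and summation gives $\sum_n\|z^n\|_s^2\le C$.

For $B=I+\frac\tau2\cA(u^n)$, the function $Bz^n$ vanishes on $X_n$. The proof of \eqref{eq:Bz} gives $\|z^n\|_0\le2\|Bz^n\|_0\le C\eps(h)\|z^n\|_s$. By Cauchy--Schwarz,
\[
\sum_n\|z^n\|_0\le C\tau^{-1/2}\eps(h).
\]

Put $e^n=u^n-u(t_n)$, $\tilde e=\tilde u-u(t_{n+1})$ and $\bar u=\frac12(u(t_n)+u(t_{n+1}))$. Then
\[
\tilde e-e^n+\tfrac\tau2\cA(u^n)(\tilde e+e^n)=\int_{t_n}^{t_{n+1}}\big(\cA(u(t))u(t)-\cA(u^n)\bar u\big)\,dt .
\]
Since $u_t$ is bounded in $H^{s-2}\subset H^2$, the right side has $L^2$ norm at most $C\tau(\tau+\|e^n\|_0)$. Testing with $\tilde e+e^n$ gives $\|\tilde e\|_0\le(1+C\tau)\|e^n\|_0+C\tau^2$. Finally $e^{n+1}=\tilde e+z^n$, and Gronwall's inequality applies. \qed

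\subsection{Proof of Theorem \ref{thm:nec}}
Replacing $u$ by $Ru$ reduces the theorem to $R=I$. Put $A=A_0+cI$. If $A$ is symmetric, Lemma \ref{lem:res} applies to $A\partial_x$ with $\omega=0$, and minimality proves (1).

For (2), take data $y\,e^{2\pi ikx}$ on the grid, with $y\in\mathbb C^p$ and $k$ an integer, and put $\sigma=2\pi k/M$. The minimizer contains only the frequencies $k+jM$, $j\in\mathbb Z$. On these, $B$ acts as
\[
B_j=I+i\theta_jA,\qquad\theta_j=\lambda(\sigma+2\pi j)/2 .
\]
Let $\pi_j$ be probabilities proportional to $(\kappa^2M^{-2}+(\sigma+2\pi j)^2)^{-s}$. Let $\bar\theta$ and $V$ be the mean and variance of $\theta_j$ under them, and put $\bar B=I+i\bar\theta A$. The Fourier coefficients of the minimizer are $\pi_jB_j^*G^{-1}y$, where
\[
G=\sum_j\pi_jB_jB_j^*=\bar B\bar B^*+VAA^T .
\]
The data for the next step have amplitude
\[
\sum_j(2I-B_j)\pi_jB_j^*G^{-1}y=(2\bar B^*G^{-1}-I)y=(I-W)(I+W)^{-1}y,
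\]
where $W=i\bar\theta A+VAA^T(I-i\bar\theta A^T)^{-1}$. An eigenvalue of $W$ with negative real part thus gives an eigenvalue of the scheme with modulus greater than one.

Let $M\to\infty$ with $\sigma$ tending to a small positive value. The matrix $W$ converges. In the limit,
\[
\bar\theta=\lambda\sigma/2+O(\sigma^{2s}),\qquad0<V=O(\sigma^{2s}).
\]
Let $a$ be an eigenvalue of $A_0$, with right and left eigenvectors $r_a,l_a$ normalized by $l_a^Tr_a=1$. Since $a$ is simple and $V/\bar\theta\to0$ as $\sigma\to0$, the limit matrix has an eigenvalue
\[
i\bar\theta(a+c)+V\big((a+c)(l_a^TA_0^Tr_a+c)+o(1)\big).
\]
If $l_a^TA_0^Tr_a\ne a$, the product is negative on an open interval of $c$. For such $c$, fix $\sigma$ small. Continuity of eigenvalues then gives (2) for all large $M$.

It remains to exclude $l_a^TA_0^Tr_a=a$ for all $a$. In that case $A_0=\sum_aa\,r_al_a^T$ gives $\operatorname{tr}(A_0^TA_0)=\sum_aa^2=\operatorname{tr}(A_0^2)$. Hence $\|A_0-A_0^T\|_{\mathrm{Fro}}^2=0$, contrary to the hypothesis. \qed

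In the shallow water example, $a=-2$, $r_a=(2,-1)^T$ and $l_a=(1/4,-1/2)^T$ give $l_a^TA_0^Tr_a=-17/4$.

\section{Proof of Theorem \ref{thm:bdry}}\label{app:bdry}

All norms are now on $\Omega$. Write $r=s-m$ and $E=\tau^2$, so that $r>d$ and $h^r\le E$. Put
\[
|v|_w^2=\sum_jw_j|v(x_j)|^2,\qquad\cN(v)=\|v\|_0+E\|v\|_s .
\]

\emph{Step 1: the weights.}
Take a nonnegative partition of unity $\chi_a$ of $\Omega$ at scale $C'h$, with bounded overlap. Arrange that each $\chi_a$ is bounded below on a ball in $\Omega$ of comparable radius. Let $w_{aj}$ be the integral of $\chi_a$ over the Voronoi cell of $x_j$ in $\Omega$.

Consider polynomials of degree below $r$, rescaled to the patch. The moments and Gram matrices of $\sum_jw_{aj}\delta_{x_j}$ and of $\chi_a\,dx$ differ by a relative amount $O(1/C')$. So there is such a polynomial $P_a=O(1/C')$ for which the weights $w_{aj}(1+P_a(x_j))$ reproduce the moments of $\chi_a\,dx$. Take $C'$ large and sum over $a$ to obtain $w_j>0$. Extension to $\R^d$ and the Bramble--Hilbert lemma in $W^{r,1}$ give \eqref{eq:quad}.

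\emph{Step 2: discrete norms.}
Apply \eqref{eq:quad} to $|D^\alpha v|^2$, whose $W^{r,1}$ norm is at most $C\|D^\alpha v\|_0\|D^\alpha v\|_r$. For $\alpha=0$, use $h^r\|v\|_r\le\delta\|v\|_0+C_\delta h^s\|v\|_s$ with $\delta$ small. For the other bounds, use interpolation and Sobolev embedding at length $E^{1/s}$. This gives, for $i\le m$,
\begin{equation}\label{eq:norms}
\begin{gathered}
\|v\|_0\le C\big(|v|_w+h^s\|v\|_s\big),\\
|J^mv|_w\le CE^{-m/s}\cN(v),\qquad\|J^iv\|_\infty\le CE^{-(i+d/2)/s}\cN(v).
\end{gathered}
\end{equation}

Put $e^n=v^n-u^\star(t_{n+1/2})$ and $e^{-1}=0$. Assume inductively that $\cN(e^i)\le C_*E^{3/4}$ for $i<n$, with $C_*$ chosen below. We have $(2m+d/2)/s<1/2$ and $d/(2s)<1/4$. For $\tau$ small depending on $C_*$, \eqref{eq:norms} therefore gives
\begin{equation}\label{eq:boot}
\|e^i\|_\infty\le\tau,\qquad\|J^me^i\|_\infty+\tau\le E^{m/s},\qquad\|J^me^i\|_\infty\,|J^me^i|_w\le E .
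\end{equation}
The remaining constants depend only on \eqref{eq:boot}, and not on $C_*$.

\emph{Step 3: a discrete energy estimate.}
Let $v\in H^s$ satisfy $\cG_iv=0$ on $X_\partial$. The scattered zeros inequality \cite{NWW05}, applied in charts, states that $\|f\|_{L^2(\partial\Omega)}\le Ch^\mu\|f\|_{H^\mu(\partial\Omega)}$ if $f|_{X_\partial}=0$ and $\lfloor\mu\rfloor>(d-1)/2$. Together with the trace inequalities, it yields
\begin{align*}
\|\cG_iv\|_{L^2(\partial\Omega)}&\le Ch^{s-m_i-1/2}\|v\|_s,\\
\|J^{m-1-m_i}v\|_{L^2(\partial\Omega)}&\le Ch^{m_i-m+1/2}\big(\|v\|_0+h^s\|v\|_s\big).
\end{align*}
The boundary term in Assumption \ref{ass:bdry} is thus at most $CE\|v\|_s(\|v\|_0+h^s\|v\|_s)$.

The $W^{r,1}$ norm of $R_\star Av\cdot R_\star v$ is at most $C\|v\|_0\|v\|_s$. Replacing its integral by the weighted sum therefore costs at most $CE\|v\|_0\|v\|_s$.

Let $\hat A$ be the linear part of $\ell_n$. Replace $A$ and $R_\star$ at time $t_{n+1/2}$ by $\hat A$ and $R(v^{n-1})$. By \eqref{eq:boot}, this costs at most $CE^{m/s}|v|_w|J^mv|_w\le C|v|_w\cN(v)$.

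Collecting these bounds and using \eqref{eq:norms} and $h^s\le h^mE$, we find for small $\tau$
\[
\langle\hat Av,v\rangle_n\ge-C\big(|v|_w+h^s\|v\|_s\big)\big(|v|_w+E\|v\|_s\big)\ge-C|v|_n^2-\tfrac14E^2\|v\|_s^2 .
\]
Put $B_\pm=I\pm\frac\tau2\hat A$ and $\cM(v)=|B_+v|_n^2+\tau E^2\|v\|_s^2$. We have
\[
|B_+v|_n^2\ge|v|_n^2+\tau\langle\hat Av,v\rangle_n,\qquad|B_-v|_n^2=|B_+v|_n^2-2\tau\langle\hat Av,v\rangle_n .
\]
It follows that
\begin{equation}\label{eq:M}
|v|_n^2\le2\cM(v),\qquad|B_-v|_n^2\le(1+C\tau)\cM(v).
\end{equation}

\emph{Step 4: the error recursion.}
Write $u_\ast=u^\star(t_{n+1/2})$ and $\hat z^n=(u^\star-\frac{\tau^2}8\partial_t^2u^\star)(t_n)|_X$. The linearization error $\ell_n(u_\ast)+\partial_tu^\star(t_{n+1/2})$ is pointwise at most $C(|J^me^{n-1}|^2+\tau^2)$. By \eqref{eq:boot} it is $O(E)$ in $|\cdot|_w$. Taylor expansion in time then gives, in that norm,
\[
u_\ast+\tfrac\tau2\ell_n(u_\ast)=\hat z^n+O(\tau E),\qquad u_\ast-\tfrac\tau2\ell_n(u_\ast)=\hat z^{n+1}+O(\tau E).
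\]
Put $\eta^n=z^n-\hat z^n$. The misfit of $v^n$ in \eqref{eq:nugget} is $B_+e^n-f$ with $f=\eta^n+O(\tau E)$, and $\eta^{n+1}=B_-e^n+O(\tau E)$.

Both $v^n$ and $u_\ast$ satisfy the boundary constraints, so $e^n$ is an admissible variation. Since $\tau^5=\tau E^2$, optimality gives
\[
\cM(e^n)=\langle f,B_+e^n\rangle_n-\tau E^2(u_\ast,e^n)_s .
\]
By Cauchy--Schwarz, $\cM(e^n)\le|f|_n^2+\tau E^2\|u_\ast\|_s^2$. Now \eqref{eq:M} implies
\[
|\eta^{n+1}|_n^2\le(1+C\tau)|\eta^n|_n^2+C\tau E^2 .
\]

By \eqref{eq:boot}, the norm $|\cdot|_n$ agrees up to $1+C\tau$ with the weighted norms built from $R_\star(t_n)$ and $R_\star(t_{n+1})$. Since $\eta^0=O(E)$, Gronwall's inequality gives $|\eta^i|_w\le CE$ for $i\le n+1$. Hence $\cM(e^n)\le CE^2$. From \eqref{eq:norms} and \eqref{eq:M} we obtain $\cN(e^n)\le CE\tau^{-1/2}=CE^{3/4}$. Taking $C_*=C$ closes the induction and proves the error bound.

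\emph{Step 5: local solves.}
Problem \eqref{eq:nugget} is a minimum-norm problem for pairs $(v,\xi)$, with squared norm $\|v\|_s^2+|\xi|_n^2$. Its measurements are $(B_+v)(x_j)+\tau^{5/2}\xi_j$ and the boundary conditions. On their null space, $\cM(v)=\tau^5\|(v,\xi)\|^2$. So \eqref{eq:norms}, \eqref{eq:M} and $\tau^5\le\Gamma h^{2s}$ give
\[
\|v\|_0\le Ch^s\|(v,\xi)\| .
\]

The proof of Proposition \ref{prop:screen} applies on $\Omega$ to such pairs. One lets $e^\varphi$ multiply $\xi_j$ by $e^{\varphi(x_j)}$, which leaves the $\xi$ part of the form $a$ unchanged. By Step 4, the minimizing pair has norm $O(\tau^{-1/2})$. Since $\tau\ge h^{r/2}$, local solves with $\rho=O(\log M)$ return $J^mv^n|_X$ with error at most $\tau^3$.

Errors of this size add $O(\tau E)$ to $z^{n+1}$. They change the bounds \eqref{eq:boot} on $X$, which is the only place these bounds are used, by at most a constant factor. Steps 3 and 4 therefore still hold, and the operation count is that of Section \ref{sec:alg}. \qed

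\end{document}
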